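\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Real{{\mathbb R}}
\def\E{{\rm E}}
\def\pr{{\rm Pr}}
\def\calB{{\mathcal B}}
\def\calS{{\mathcal S}}
\def\vt{\vartheta}

\title{The order of composite likelihood needed to identify moving storms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
Max-stable processes built from moving storms are usually fitted to gauge records by pairwise likelihood. This paper finds the order of the marginal distributions needed to identify, nonparametrically, the joint law of storm velocity and shape. We suppose that storms travel at constant non-zero velocities for independent unbounded durations, carry a non-negatively correlated Gaussian field, and have positively curved convex shapes from an analytic semialgebraic family with $m$ non-redundant parameters. The order needed is then exactly $m+3$. On every finite network, margins of order $m+2$ fail to identify any law whose density is bounded below on an open set, even if all time lags are used. Censored margins of order $m+3$, taken at all real time lags, identify all laws supported in a given compact set, provided that the network contains a sufficiently dense cluster of gauges, however small its extent. Thus discs of random radius need order four and ellipses need order six. We also give conditions under which two or three gauges suffice.

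\bigskip
\noindent\textbf{Keywords:} Composite likelihood; Identifiability; Integral geometry; Max-stable process; Rain gauge network; Random set.

\section{Introduction}
Extreme rainfall is often represented by storms that appear at random, travel with the wind and then die. \citet{Cox88} use circular rain cells and \citet{Northrop98} uses elliptical ones. \citet{Huser12} bring such dynamics into extreme-value theory: in the random set model of \citet{Schlather02} and \citet{Davison12}, they take the set to be a disc with random radius, velocity and duration. They fit a parametric version to ten Swiss gauges by censored pairwise likelihood. Their asymptotic theory assumes that the bivariate distributions identify the model, yet they report that rather different fits have almost the same bivariate properties, and they point to the small extent of the network. This raises a question that comes before estimation. What can a finite set of gauges reveal about the storms passing over it, and how many observations must be considered jointly in order to reveal it?

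The order of a composite likelihood has mostly been treated as a matter of efficiency. Pairs are used by \citet{Padoan10} and \citet{Davis13}, and the gains from higher orders in parametric models are studied by \citet{Genton11}, \citet{Castruccio16} and \citet{Huser22}. Less is known about identifiability. \citet{Strokorb15} exhibit different max-stable processes with equal pairwise extremal coefficients, and the preprint \emph{H\"usler--Reiss meet Black--Scholes} (arXiv:2612.44673) finds the order of the margins that determine a given H\"usler--Reiss distribution. The recovery of a single drift velocity from cross-correlations goes back to \citet{Briggs50}. Recovering a whole distribution of storms is closer to stereology, where particle sizes are inferred from sections \citep{Wicksell25,Cruz76,Jagt24}. Here, however, the direction and the length scale of each section are unknown, because both depend on the velocity.

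We show that, for a wide class of convex storms described by a velocity and $m$ shape parameters, the order needed is $m+3$. No finite number of gauges and no choice of lags can make up for a lower order. At order $m+3$, a sufficiently dense cluster of gauges observed in continuous time identifies all storm laws supported in a given compact set, and the cluster may be much smaller than the storms. For nonparametric identification, therefore, the obstacle is the order of the margins and not the extent of the network.

The proofs draw on several earlier ideas. A differential equation in the parameters of a kernel prevents identification of the mixing distribution; \citet{Le26} study this mechanism, and a related device appears in \citet{Wijsman58}. We show that such an equation must exist, using the counting argument of \citet{Bernstein72} and \citet{Zeilberger90}. Sufficiency rests on a local uniqueness theorem for analytic Radon transforms, due to \citet{MST23} and extending \citet{Boman87}. Our task is to place the gauges so that it applies with no spare dimension.

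Section~\ref{model} describes the models. Section~\ref{ident} gives the two main theorems and a consistent estimator, while Section~\ref{small} treats networks of two or three gauges and returns to the rainfall model. Section~\ref{disc} discusses limitations. The main proofs are in the Appendix.

\section{Moving-storm models}\label{model}
\subsection{Random sets}
Let $\Xi\subset\Real^m$ be open, and for $\kappa\in\Xi$ let $C_\kappa\subset\Real^2$ be a compact convex set with support function $h(\kappa,e)=\max_{s\in C_\kappa}e\cdot s$, where $e$ is a unit vector. A single fixed shape corresponds to $m=0$. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is. We assume throughout that
\begin{itemize}
\item[(A1)] $h$ is real-analytic and semialgebraic, and the boundary of each $C_\kappa$ has positive radius of curvature everywhere;
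\item[(A2)] if $h(\kappa,e)-h(\kappa',e)$ is linear in $e$ then $\kappa=\kappa'$, and if $\dot\kappa\cdot\nabla_\kappa h(\kappa,e)$ is linear in $e$ then $\dot\kappa=0$.
\end{itemize}
Condition (A2) says that no change of $\kappa$, finite or infinitesimal, merely translates the shape. Both conditions hold for discs of radius $R$, with $m=1$, and for ellipses $\{s:s^TMs\le1\}$, with $m=3$.

The \emph{type} of a storm is $\vt=(V,\kappa)$, where $V\ne0$ is its velocity. Types lie in $\Theta=(\Real^2\setminus\{0\})\times\Xi$, which has dimension
$$k=m+2.$$
Let $\vt$ have law $Q$, with $\E|C_\kappa|<\infty$, where $|\cdot|$ denotes the area or volume of a set. Velocity and shape may be dependent. The duration $D>0$ is independent of $\vt$, and has finite mean and unbounded support. The storm occupies the tilted cylinder
$$\calB=\{(s,t)\in\Real^2\times\Real:\ 0\le t\le D,\ s-Vt\in C_\kappa\}.$$
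The associated stationary max-stable process, with unit Fr\'echet margins, is
$$
Z(x)=\frac{(2\pi)^{1/2}}{\E|\calB|}\,\sup_i\ \xi_i\,\varepsilon_i(x)_+\,I(x-X_i\in\calB_i),\qquad x=(s,t).
$$
Here $a_+=\max(a,0)$ and the $(\xi_i,X_i)$ form a Poisson process of intensity $\xi^{-2}d\xi\,dx$. They are marked independently by copies $\calB_i$ of $\calB$ and copies $\varepsilon_i$ of a stationary standard Gaussian field. We take its correlation function $\rho$ to be continuous and non-negative, as is the one fitted by \citet{Huser12}.

The law of $D$ is determined by the positive function $H(t)=\E(D-t)_+/\E D$, $t\geq0$. By a \emph{model} we mean a triple $(Q,H,\rho)$ as above, the family of shapes being given. Quantities belonging to a second model carry a tilde.

\subsection{Margins and inclusion coefficients}
A \emph{network} is a finite set $\calS\subset\Real^2$ of gauges. Its \emph{margins of order $n$} are the laws of $\{Z(x_1),\ldots,Z(x_n)\}$ for all $x_j=(s_j,t_j)\in\calS\times\Real$; a gauge may appear more than once. The \emph{censored} margins are those of $\max(Z,u)$ for a fixed threshold $u$. A composite likelihood of order $n$ depends on the model only through its margins of order $n$.

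Define the inclusion coefficient $\alpha(x_1,\ldots,x_n)=\E|\bigcap_j(x_j-\calB)|/\E|\calB|$. Integration over the birth time of the storm gives
\begin{equation}\label{factor}
\alpha(x_1,\ldots,x_n)=H\big(\max_jt_j-\min_jt_j\big)\,A_\mu(x_1,\ldots,x_n),
\end{equation}
where $\mu=Q/\E|C_\kappa|$ and
$$
A_\mu(x_1,\ldots,x_n)=\int_\Theta\Big|\bigcap_{j=1}^n(s_j-Vt_j-C_\kappa)\Big|\,\mu(d\vt).
$$
The transform $A_\mu$ is linear in $\mu$, and $Q=\mu/\mu(\Theta)$.

\begin{lemma}\label{margins}
Let $n\ge2$. Two models with the same $\rho$ and the same inclusion coefficients of order $n$ on $\calS\times\Real$ have the same margins of order $n$. Conversely, two models with the same censored margins of order $n$ have the same inclusion coefficients of order $n$ on $\calS\times\Real$, whatever their correlation functions.
\end{lemma}

\begin{proof}
Lower orders are included by repeating points. Expansion of a maximum in terms of minima yields
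\begin{equation}\label{incl}
-\log\pr\{Z(x_j)\le z_j,\ j=1,\ldots,n\}=\sum_{\emptyset\ne J\subset\{1,\ldots,n\}}(-1)^{\#J+1}\alpha(x_J)M_J(z),
\end{equation}
where $M_J(z)=(2\pi)^{1/2}\E\min_{j\in J}\{\varepsilon(x_j)_+/z_j\}$. This proves the first claim.

By homogeneity, the censored margins determine (\ref{incl}) for all $z$, and hence, by induction on $\#J$, each product $\alpha(x_J)M_J(z)$. For a pair put $r=\{(1-\rho)/2\}^{1/2}<1$. Then $M(1,1)=1-r$, and $zM(1,z)\to1-r^2$ as $z\to\infty$. From $\alpha(1-r)$ and $\alpha(1-r^2)$ we obtain $\alpha$, and also $\rho$ if $\alpha>0$. If a pair in $J$ has $\alpha=0$, then $\alpha(x_J)=0$. Otherwise $M_J$ is known, and it is positive by Slepian's inequality, so $\alpha(x_J)$ is determined.
\end{proof}

\section{Identifiability}\label{ident}
\subsection{Insufficient orders}
By stationarity, the inclusion coefficients of order $n$ on a network form finitely many functions of $n-1$ time lags. This suggests that they can resolve at most $n-1$ characteristics of the storms. Such a count is no proof, since an integral transform into functions of fewer variables can be injective, but the next theorem shows that its conclusion is right for semialgebraic storms. We say that a law is \emph{positive} on a non-empty open set $U$ if its restriction to $U$ dominates a positive multiple of Lebesgue measure.

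\begin{theorem}\label{lower}
Fix $H$, $\rho$ and a finite network $\calS$.
\begin{itemize}
\item[(a)] Let $Q$ be positive on $U\subset\Theta$, let $2\le n\le m+2$, and choose any $n$ coordinates of $\vt$. There is a smooth function $\psi$ with compact support in $U$ such that, for all small $|\epsilon|$, the measures $Q(d\vt)+\epsilon\psi(\vt)d\vt$ are probability laws giving the same margins of order $n$ on $\calS$. The joint law of the chosen coordinates is different for each $\epsilon$.
\item[(b)] Let the storms be discs, with $R$ gamma distributed and independent of $V$, and let the law of $V$ be positive on an open set. Then the law of $V$ has a non-zero perturbation of the same form that leaves all bivariate margins on $\calS$ unchanged, while $R$, $V$ and $D$ remain independent and the laws of $R$ and $D$ remain fixed.
\item[(c)] If $m\ge2$ and $Q$ is positive on $U$, there is a non-zero perturbation of the same form that leaves unchanged the bivariate laws at all pairs of points of $\Real^2\times\Real$.
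\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{appA}. Along the family in (a), every composite likelihood of order $n$ is constant, whatever the data, threshold, lags and weights. Disjoint choices of $U$ give infinitely many linearly independent directions of this kind. In particular, pairs cannot identify the joint law of any two storm characteristics, such as the two components of the velocity. By (c), pairs cannot identify the law of moving ellipses even when the whole field is observed.

There is also a consequence for the number $S$ of gauges. A convex storm covers a gauge during a single interval, so only the first and last times at each gauge matter in an inclusion coefficient. Coefficients of order $2S$ therefore determine those of all orders. If $2S\le m+2$, Theorem~\ref{lower}(a) and Lemma~\ref{margins} show that even the full law of the records fails to identify $Q$. At least $(m+3)/2$ gauges are thus required.

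\subsection{The sufficient order}
Our main result is that the first order not excluded by Theorem~\ref{lower} is enough.

\begin{theorem}\label{upper}
Let $\Theta_0\subset\Theta$ be compact and let $O\subset\Real^2$ be any open disc. There exists $\delta>0$ with the following property. Suppose that every point of $O$ lies within distance $\delta$ of a gauge of the finite network $\calS$. If two models $(Q,H,\rho)$ and $(\tilde Q,\tilde H,\tilde\rho)$, with $Q$ and $\tilde Q$ supported in $\Theta_0$, have the same censored margins of order $m+3$ on $\calS$, then $Q=\tilde Q$ and $\E D=\E\tilde D$.
\end{theorem}

The laws $Q$ and $\tilde Q$ need not have densities, the functions $H$ and $\rho$ are unknown, and $\delta$ depends on none of these. If $\Theta_0$ has an interior point, then the two theorems together show that $m+3$ is the least order identifying the laws on $\Theta_0$ from such a network. This order is three for storms of fixed shape, four for discs of random radius and six for ellipses.

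The proof is given in Appendix~\ref{appB}. The difficulty is that $m+3$ crossing times do not determine an individual storm. They provide $k$ lags, whereas there are $k+1$ unknowns, namely the type and the lateral position of the track. The margins therefore give only signed sums of integrals of $\mu$ along curves in $\Theta$, and the contributions of different storms can cancel. We find a curve that touches the support of $\mu-\tilde\mu$ at just one point. Two gauges select the types in this support that can take longest to pass from the first to the second. For almost every baseline, these types satisfy two equations, which fix the velocity as a function of the shape. The remaining $m+1$ gauges then separate one shape from all the others.

\subsection{Estimation}
Theorem~\ref{upper} leads to a nonparametric estimator. Enumerate the events $\{Z(x_j)\le z_j,\ j=1,\ldots,m+3\}$ with gauges in $\calS$, rational times and rational levels $z_j>u$. Let $p_i(Q,H,\rho)$ be the probability of the $i$th event, which is given by (\ref{incl}). From a censored continuous-time record on $[0,T]$, compute the proportion $\hat p_i$ of its integer time shifts within $[0,T]$ that occur, setting $\hat p_i=0$ if no shift fits.

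\begin{corollary}\label{consistent}
In the setting of Theorem~\ref{upper}, suppose that $(H,\rho)$ belongs to a known family of admissible pairs that is compact for locally uniform convergence. Let $(\hat Q,\hat H,\hat\rho)$ minimize $\sum_i2^{-i}|p_i(Q,H,\rho)-\hat p_i|$, to within $1/T$, over this family and all laws on $\Theta_0$. Then, almost surely, $\hat Q$ converges weakly to the true law as $T\to\infty$.
\end{corollary}

\section{Small networks}\label{small}
\subsection{Discs and ellipses}
Theorem~\ref{upper} does not say how many gauges are needed. For the two standard shapes we can work with exactly $(m+3)/2$ of them. Let $e_V$ be the unit vector obtained by turning $V/\|V\|$ anticlockwise through a right angle. A disc can pass over two gauges separated by $b$, with both inside its track, if and only if $2R>|b\cdot e_V|$.

\begin{theorem}\label{few}
Consider two models with $H=\tilde H$.
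\begin{itemize}
\item[(a)] Let the storms be discs, with $\E\exp(cR)<\infty$ for some $c>0$ under both models. Suppose that the censored margins of order four agree at two gauges separated by $b\ne0$. Then $\mu$ and $\tilde\mu$ agree on every Borel subset of $\{2R>|b\cdot e_V|\}$ that is invariant under reflection of $V$ in the line $\Real b$.
\item[(b)] Let the storms be ellipses, with $Q$ and $\tilde Q$ compactly supported in $\Theta$. Take three non-collinear gauges whose mutual distances are smaller than the minor semi-axis of every ellipse in either support. If the censored margins of order six agree at these gauges, then $Q=\tilde Q$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{appC}. The reflection in (a) is unavoidable. If every storm has diameter greater than $\|b\|$ and the wind always crosses the baseline in a known sense, then (a) gives $Q=\tilde Q$. Two gauges then determine the joint law of radius, speed and direction, although in general they determine none of these for a single storm.

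\subsection{The rainfall model}
\citet{Huser12} take $R$, $V$ and $D$ to be independent, with gamma, bivariate normal and gamma laws. By Theorem~\ref{lower}(b), infinitely many non-normal velocity laws reproduce every bivariate distribution of their model exactly, on their network or on any other finite one. Margins of order four remove the need for all three parametric assumptions.

\begin{corollary}\label{rain}
Consider the disc models in which $R$, $V$ and $D$ are independent, $R$ is unbounded with $\E\exp(cR)<\infty$ for some $c>0$, and $V$ has full support with $\E\|V\|<\infty$. Let three gauges form a triangle with an angle that is an irrational multiple of $\pi$. Within this class, the censored margins of order four at these gauges determine the laws of $R$, $V$ and $D$.
\end{corollary}

Almost every triangle qualifies, and the class includes the gamma and normal laws above. Recovery of the entire law of $D$ relies on storms that can stay over the network for arbitrarily long. By (\ref{factor}), the margins involve $H(t)$ only at lags $t$ that one storm can span. A disc of radius 50~km moving at 35~km/h, roughly the Swiss estimates, crosses a network of diameter 150~km in about seven hours, whereas the fitted mean duration is 37 hours. Here the extent of the network does matter.

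\section{Discussion}\label{disc}
For the models studied above, the order of a composite likelihood governs what can be identified, and not only how efficiently it can be estimated. Each additional random characteristic of the storms costs exactly one order, and further gauges or lags cannot replace it.

The results are nonparametric. Theorem~\ref{lower} does not imply that a particular finite-dimensional model is unidentifiable from pairs. It does imply that bivariate diagnostics, however many are used, cannot validate the assumed form of the storm law.

The negative results apply equally to hourly data, but the positive ones use all real time lags, and so describe the limit of finely resolved records. The spacing $\delta$ in Theorem~\ref{upper} comes from a compactness argument and is not explicit, and we give no rates of convergence. Finally, when the radius is assumed independent of the velocity, we have shown that order two fails and order four suffices. Whether order three suffices in this smaller class is left open.

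\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{lower}}\label{appA}
In the following lemma $\vt\in\Real^k$, $t\in\Real^l$ and $x\in\Real^d$ are generic variables, and $w(x)=|x_d|^{a-1}\exp(-\beta x_d)$ with $a>0$ and $\beta\ge0$. This includes $w=1$.

\begin{lemma}\label{count}
Let $l<k$, let $U\subset\Real^k$ be a non-empty open set, and choose $l+1$ coordinates of $\vt$. Consider finitely many semialgebraic sets $E\subset\Real^{k+l+d}$ such that, for every $j$, the function $\int(1+\|x\|)^jI_E(\vt,t,x)w(x)\,dx$ is locally bounded on $U\times\Real^l$. Put $K_E(\vt,t)=\int I_E\,w\,dx$. Then there is a $\psi\in C_c^\infty(U)$, whose marginal on the chosen coordinates is non-zero, such that
$$\int K_E(\vt,t)\psi(\vt)\,d\vt=0$$
for each $E$ and almost every $t$.
\end{lemma}

\begin{proof}
Let $P$ be the product of $x_d$ and all the non-zero polynomials used to define the sets $E$, and let $p$ be its degree. Each $I_E$ is locally constant on $\{P\ne0\}$. Put $f_\lambda=|P|^\lambda wI_E$ there, and $f_\lambda=0$ elsewhere. On $\{P\ne0\}$, any first-order partial derivative satisfies
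$$\partial f_\lambda=(\lambda\,\partial P+P\,\partial w/w)\,P^{-1}f_\lambda,$$
and the bracket is a polynomial of degree at most $p$ in $(\vt,t,x)$.

Consider the operators $\mathcal M=\vt^{\bf a}\partial_\vt^{\bf b}\partial_x^{\bf c}$ with $|{\bf a}|+|{\bf b}|+|{\bf c}|\le N$, where the multi-index $\bf b$ involves only the chosen coordinates. By induction,
$$\mathcal Mf_\lambda=q_{\mathcal M}P^{-N}f_\lambda\quad\text{on }\{P\ne0\},$$
where $q_{\mathcal M}$ is a polynomial in $(\lambda,\vt,t,x)$ that does not depend on $E$ and has degree at most $N(p+1)$ in $(\vt,t,x)$. The number of operators grows like $N^{k+l+1+d}$, whereas the $q_{\mathcal M}$ lie in a space of dimension $O(N^{k+l+d})$ over the field of rational functions of $\lambda$. For large $N$ there is therefore a non-trivial relation $\sum\gamma_{\mathcal M}(\lambda)q_{\mathcal M}=0$. After clearing denominators and dividing by a power of $\lambda$, we may suppose that the $\gamma_{\mathcal M}$ are polynomials that do not all vanish at $\lambda=0$.

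Locally $w=O(|P|^{-1})$, so the derivatives of $f_\lambda$ of order at most $N$ are locally $O(|P|^{\lambda-N-1})$. For $\lambda>N+2$ it follows that $f_\lambda$ is of class $C^N$ on the whole space, with these derivatives vanishing on $\{P=0\}$. Hence $\sum\gamma_{\mathcal M}(\lambda)\mathcal Mf_\lambda=0$ as a distribution. Applied to a test function, the left-hand side is holomorphic in ${\rm Re}\,\lambda>0$, so it vanishes for all $\lambda>0$. As $w$ is locally integrable, we may let $\lambda\to0$ and obtain
\begin{equation}\label{pde}
\sum_{\bf c}\partial_x^{\bf c}L_{\bf c}(wI_E)=0.
\end{equation}
Here the $L_{\bf c}$ are differential operators in the chosen coordinates, with coefficients polynomial in $\vt$. They are not all zero, and they do not depend on $t$, $x$ or $E$.

Choose $\bf c$ with $L=L_{\bf c}\ne0$ and $|{\bf c}|$ minimal. Apply (\ref{pde}) to $\phi(\vt)\omega(t)x^{\bf c}\chi(x/r)$, where $\phi\in C_c^\infty(U)$, $\omega$ and $\chi$ are test functions, and $\chi=1$ near the origin. The moment assumption allows us to let $r\to\infty$. Every other term disappears, because $\partial_x^{{\bf c}'}x^{\bf c}=0$ when ${\bf c}'\ne{\bf c}$ and $|{\bf c}'|\ge|{\bf c}|$. Thus $\iint K_E\,(L^*\phi)\,\omega\,d\vt\,dt=0$ for all $\omega$, where $L^*$ is the formal adjoint.

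Finally write $L=\sum p_{\bf b}(\vt)\partial_\vt^{\bf b}$, and choose $\bf b$ with $p_{\bf b}\ne0$ and $|{\bf b}|$ minimal, so that $L\vt^{\bf b}={\bf b}!\,p_{\bf b}$. Take $\phi$ with $\int\phi\,p_{\bf b}\ne0$ and put $\psi=L^*\phi$. Then $\int\vt^{\bf b}\psi\ne0$, and $\vt^{\bf b}$ depends only on the chosen coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
For (a), put $t_1=0$, $t=(t_2,\ldots,t_n)$, $d=2$ and $w=1$. Apply Lemma~\ref{count} to the sets
$$\{(\vt,t,x):\ \vt\in\Theta,\ s_j-Vt_j-x\in C_\kappa,\ j=1,\ldots,n\},\qquad(s_1,\ldots,s_n)\in\calS^n,$$
which are semialgebraic by (A1) and the Tarski--Seidenberg theorem, and to the set $\{x\in(0,1)^d\}$. The last set gives $\int\psi=0$, so the perturbed measures are probability laws for small $|\epsilon|$. The other kernels are the areas appearing in $A_\mu$. They are locally bounded and continuous in $t$, so they are orthogonal to $\psi$ for every $t$. Taking all the gauges equal and $t=0$ shows that $\E|C_\kappa|$ is unchanged. Hence so are the coefficients (\ref{factor}) of order $n$, and Lemma~\ref{margins} applies.

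For (b), take $\vt=V$, $l=1$ and $x=(x_1,x_2,R)$, and let $w$ be proportional to the gamma density on $R>0$. Use the unit cube as before, and the sets on which $R>0$ and $\|s_j-Vt_j-(x_1,x_2)\|\le R$ for $j=1,2$. For (c), put the first space-time point at the origin and let the variable $t$ of Lemma~\ref{count} be the second, so that $l=3<k$. In both cases the argument for (a), with (\ref{incl}), completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{upper} and Corollary~\ref{consistent}}\label{appB}
\subsection{Crossing times}
For a type $\vt$ and an offset $y\in\Real$, consider the infinite cylinder $\{(s,t):s-ye_V-Vt\in C_\kappa\}$. Its projection on the plane is a closed strip, the \emph{track}. A point $s$ of the track is covered during an interval $[\tau^-(s),\tau^+(s)]$. By (A1), the $\tau^\pm$ are continuous in $(s,\vt,y)$ wherever they are defined. When $s$ is interior to the track they are analytic, with $\tau^-<\tau^+$ and
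\begin{equation}\label{concave}
\partial_y^2\tau^+<0<\partial_y^2\tau^-.
\end{equation}
For gauges ${\bf s}=(s_0,\ldots,s_k)$, not necessarily distinct, and signs $\sigma\in\{-,+\}^{k+1}$, define the vector of lags
$$\Phi^\sigma(\vt,y)=\big\{\tau^{\sigma_j}(s_j)-\tau^{\sigma_0}(s_0)\big\}_{j=1,\ldots,k}.$$
For compact $F\subset\Theta$, let $\Omega(F,{\bf s})$ be the set of $(\vt,y,\sigma)$ such that $\vt\in F$ and all the gauges lie in the track. This set is compact, and the lag vector is continuous on it.

Let $\nu$ be a finite signed measure with compact support in $\Theta$. We say that $\nu$ is \emph{invisible at} $\bf s$ if $A_\nu\{(s_0,t_0),\ldots,(s_k,t_k)\}=0$ for all times. Writing a point of the plane as $ye_V-\tau V$ gives
$$A_\nu=\iiint\prod_{j=0}^kI\{\tau^-(s_j)\le t_j-\tau\le\tau^+(s_j)\}\,\|V\|\,d\tau\,dy\,\nu(d\vt).$$
Integrate this against $\partial_{t_0}\cdots\partial_{t_k}\{\chi(t_0)f(t_1-t_0,\ldots,t_k-t_0)\}$, where $\chi$ and $f$ are test functions and $\int\chi=1$. If $\nu$ is invisible at $\bf s$, we find that
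\begin{equation}\label{radon}
\sum_\sigma\Big(\prod_{j=0}^k\sigma_j\Big)\iint f\{\Phi^\sigma(\vt,y)\}\,\|V\|\,dy\,\nu(d\vt)=0,
\end{equation}
the integrals being over those $(\vt,y)$ for which all the gauges lie in the track.

\subsection{Local uniqueness}
We use Theorem~1.3 of \citet{MST23}, in the following setting. Let $G,X\subset\Real^k$ be open, with $k\ge2$, and let $\mathcal Z\subset G\times X$ be an oriented embedded analytic submanifold of dimension $k+1$ whose two projections are submersions. Let $\mathcal Rf(u)$ be the integral of $f$ along the curve $\{\vt:(u,\vt)\in\mathcal Z\}$, with a nowhere vanishing analytic weight. The canonical relation $\mathcal C$ consists of the $(u,\zeta,\vt,\eta)$ for which $(\zeta,-\eta)$ is a non-zero conormal to $\mathcal Z$ at $(u,\vt)$. The Bolker condition holds at a point of $\mathcal C$ if the projection from $\mathcal C$ to $(u,\zeta)$ has injective derivative there and no other point of $\mathcal C$ has the same image.

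The theorem is as follows. Suppose that the Bolker condition holds at $(u^*,\zeta^*,\vt^*,\eta^*)$, and that $f$ is a compactly supported distribution on $X$ with $\mathcal Rf=0$ near $u^*$. If, near $\vt^*$, $f$ vanishes on one side of a $C^2$ hypersurface through $\vt^*$ with conormal $\eta^*$, then $f=0$ near $\vt^*$.

\begin{lemma}\label{touch}
Let $\nu$ have compact support $F$. Let $(\vt^*,y^*,\sigma)\in\Omega(F,{\bf s})$, with all the gauges interior to the track, and write $\Phi=\Phi^\sigma$ and $u^*=\Phi(\vt^*,y^*)$. Let $g$ be analytic near $u^*$, with $\nabla g(u^*)\ne0$. Suppose that
\begin{itemize}
\item[(T1)] no other point of $\Omega(F,{\bf s})$ has lag vector $u^*$;
\item[(T2)] the restriction of $g\circ\Phi$ to $F\times\Real$ has a local maximum at $(\vt^*,y^*)$, and $\partial_y^2(g\circ\Phi)<0$ there;
\item[(T3)] at $(\vt^*,y^*)$ we have $\partial_y\Phi\ne0$, and the map $\Lambda=\{\Phi,\partial_y(g\circ\Phi)\}$ into $\Real^{k+1}$ has non-singular derivative.
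\end{itemize}
Then $\nu$ is not invisible at $\bf s$.
\end{lemma}

\begin{proof}
By (T3), near $(\vt^*,y^*)$ the map $\Lambda$ is a diffeomorphism, $\Phi$ is a submersion, and $(\vt,y)\mapsto\{\Phi(\vt,y),\vt\}$ is an embedding. Choose a short interval $J$ about $y^*$, and then neighbourhoods $X$ of $\vt^*$ and $G$ of $u^*$, so that these properties hold on $X\times J$ and $\Phi(X\times\partial J)$ misses $G$. Then
$$\mathcal Z=\{(\Phi(\vt,y),\vt):\vt\in X,\ y\in J\}\cap(G\times X)$$
is a closed analytic submanifold of $G\times X$ of the required kind. Let $\mathcal Rf$ be the restriction to $G$ of the image under $\Phi$ of $\|V\|\,dy\,f(d\vt)$ on $X\times J$. This is a transform along the curves of $\mathcal Z$ with a positive analytic weight.

Suppose that $\nu$ is invisible, and let $\nu'$ be its restriction to a small closed ball $X'\subset X$ centred at $\vt^*$. By (T1) and compactness, all points of $\Omega(F,{\bf s})$ whose lags are close enough to $u^*$ lie in $X'\times J\times\{\sigma\}$. Thus (\ref{radon}) gives $\mathcal R\nu'=0$ near $u^*$.

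The relation $\mathcal C$ is parametrized by the $(\vt,y,\zeta)$ with $\zeta\ne0$ and $\zeta\cdot\partial_y\Phi=0$, through $u=\Phi$ and $\eta=\zeta^T\partial_\vt\Phi$. Put $\zeta^*=\nabla g(u^*)$. By (T2), $(\vt^*,y^*,\zeta^*)$ gives a point of $\mathcal C$. Any point of $\mathcal C$ above $(u^*,\zeta^*)$ satisfies $\Lambda(\vt,y)=(u^*,0)$, and so equals this one. A tangent vector to $\mathcal C$ there with $\dot u=\dot\zeta=0$ annihilates both $d\Phi$ and $\zeta^*\cdot d(\partial_y\Phi)$. It therefore lies in the kernel of $d\Lambda$ and is zero. This is the Bolker condition.

By (T2), the maximum $W(\vt)$ of $g\circ\Phi$ over $y$ near $y^*$ is analytic near $\vt^*$, and locally $\nu'$ vanishes on $\{W>W(\vt^*)\}$. The gradient of $W$ at $\vt^*$ is $\eta^*=\zeta^{*T}\partial_\vt\Phi$. This is non-zero, since $d\Phi$ is onto and $\zeta^*\cdot\partial_y\Phi=0$. The theorem quoted above now shows that $\nu$ vanishes near $\vt^*$, which contradicts $\vt^*\in F$.
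\end{proof}

\subsection{Choice of gauges}
\begin{lemma}\label{linear}
Let $\Theta_0\subset\Theta$ be compact and let $O'$ be an open disc. There are finitely many non-empty open subsets of $(O')^{k+1}$ with the following property. If one tuple is chosen from each, then the only finite signed measure on $\Theta_0$ invisible at all the chosen tuples is zero.
\end{lemma}

\begin{proof}
Fix a non-empty compact set $F\subset\Theta_0$. We construct a tuple that excludes $F$ as a support, and then show that the construction is stable. Let $\Theta_1\supset\Theta_0$ be a finite union of open balls with compact closure in $\Theta$, and let $s_0$ be the centre of $O'$.

\emph{Step 1: the first two gauges.} For $\vt\in\Theta_1$ and small $b$, let
$$\ell_b(\vt)=\max\{t:\ b-Vt\in C_\kappa-C_\kappa\}.$$
This is the longest possible delay between a storm of type $\vt$ covering $s_0$ and covering $s_1=s_0+b$. The difference body $C_\kappa-C_\kappa$ has support function $h(\kappa,e)+h(\kappa,-e)$, so it too has an analytic, positively curved boundary, and it contains a fixed disc about the origin. Hence $\ell_b(\vt)$ is positive and analytic in $(b,\vt)$. If $e$ is the outer normal to the difference body at $b-V\ell_b$, then $e\cdot V<0$, and implicit differentiation gives
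\begin{equation}\label{gradient}
\nabla_b\ell_b=e/(e\cdot V),\qquad\nabla_V\ell_b=-\ell_b\nabla_b\ell_b\ne0.
\end{equation}
By strict convexity, $b-V\ell_b$ is a difference of two points of $C_\kappa$ in only one way, these points having outer normals $e$ and $-e$. The delay $\ell_b$ is therefore attained at a single offset $y_b(\vt)$, and both gauges are then interior to the track. Consequently
\begin{equation}\label{top}
\Phi_1^\sigma(\vt,y)\le\ell_b(\vt),\quad\text{with equality only if }y=y_b(\vt),\ \sigma_0=-,\ \sigma_1=+.
\end{equation}
By (\ref{concave}), $y_b(\vt)$ is a non-degenerate critical point of $\tau^+(s_1)-\tau^-(s_0)$, and so is analytic.

The function $b\mapsto\max_F\ell_b$ is Lipschitz. By Rademacher's theorem we may fix a small $b$, with $s_1\in O'$, at which it is differentiable. Let $\ell$ be its value there and let $F_1\subset F$ be the set of maximizers. For $\vt\in F_1$, the function $\ell_\cdot(\vt)$ touches the maximum from below at $b$, so the two have the same gradient. By (\ref{gradient}), all members of $F_1$ therefore share the same normal $e$. If $z_\kappa$ denotes the boundary point of $C_\kappa-C_\kappa$ with this normal, then
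$$F_1\subset Y=\{(V,\kappa)\in\Theta_1:\ V=(b-z_\kappa)/\ell\}.$$
The set $Y$ is semialgebraic, of dimension at most $m=k-2$.

\emph{Step 2: separation of one type.} For $\vt\in\Theta_1$, take the cylinder with offset $y_b(\vt)$ and shift it in time so that it reaches $s_0$ at time zero. Write the result as
$$\Gamma_\vt=\{(s,t):s-x_\vt-Vt\in C_\kappa\},$$
where $x_\vt$ is analytic and semialgebraic in $\vt$, and let $T(s;\vt)$ be the time at which it leaves $s$. Fix $\vt^*\in F_1$ and a small open disc $O''\subset O'$ about $s_0$, interior to the track of $\Gamma_{\vt^*}$. For $\vt\in Y\setminus\{\vt^*\}$, put
$$E_\vt=\{s\in O'':(s,T(s;\vt^*))\in\partial\Gamma_\vt\}.$$
Suppose that $E_\vt$ had an interior point. The two cylinders would then share an open piece of boundary. The only line segments in $\partial\Gamma_\vt$ have direction $(V,1)$, so the velocities would be equal, and the cross-sections would share a boundary arc. Their support functions would agree on an arc, and hence everywhere by analyticity. By (A2) this would give $\vt=\vt^*$.

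Each semialgebraic set $E_\vt$ thus has dimension at most one. We now count dimensions, as in \citet{Sontag02}. By the fibre dimension formula \citep[Chapter~4]{Dries98}, the set
$$\{(\vt,s_2,\ldots,s_k):\ \vt\in Y\setminus\{\vt^*\},\ s_2,\ldots,s_k\in E_\vt\}$$
has dimension at most $(k-2)+(k-1)<2(k-1)$. Its projection on $(O'')^{k-1}$ is a null set. For almost every $(s_2,\ldots,s_k)$, therefore,
\begin{equation}\label{separate}
\text{no }\vt\in F_1\setminus\{\vt^*\}\text{ has }(s_j,T(s_j;\vt^*))\in\partial\Gamma_\vt\text{ for all }j=2,\ldots,k.
\end{equation}

\emph{Step 3: infinitesimal separation.} The gradients $\nabla_\vt T(s;\vt^*)$, $s\in O''$, span $\Real^k$. To see this, let $(\dot V,\dot\kappa)$ be orthogonal to all of them, and differentiate in this direction the identity
$$\max_e\big[e\cdot\{s-x_\vt-VT(s;\vt)\}-h(\kappa,e)\big]=0.$$
With $e$ now the outer normal at the exit point, we obtain
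$$e\cdot\dot x+T\,e\cdot\dot V+\dot\kappa\cdot\nabla_\kappa h(\kappa^*,e)=0.$$
As $s$ ranges over $O''$, the pair $(e,T)$ ranges over an open set. Hence $\dot V=0$, and $\dot\kappa\cdot\nabla_\kappa h$ is linear in $e$ on an arc and thus everywhere. By (A2), $\dot\kappa=0$.

Since $\nabla_\vt\ell_b\ne0$, it follows that the Jacobian determinant at $\vt^*$ of
\begin{equation}\label{jac}
\vt\mapsto\{\ell_b(\vt),T(s_2;\vt),\ldots,T(s_k;\vt)\}
\end{equation}
is a non-zero analytic function on $(O'')^{k-1}$. Fix $s_2,\ldots,s_k$ so that this determinant does not vanish, (\ref{separate}) holds, and $(s_2-s_1)\cdot e_{V^*}\ne0$.

\emph{Step 4: the touching point.} Let $\sigma=(-,+,\ldots,+)$, $\Phi=\Phi^\sigma$, $y^*=y_b(\vt^*)$ and $u^*=\Phi(\vt^*,y^*)$, and put
$$g(u)=u_1-\sum_{j=2}^k(u_j-u_j^*)^2.$$
By (\ref{top}) and (\ref{separate}), the value of $g$ at the lag vector is maximized over $\Omega(F,{\bf s})$ at the single point $(\vt^*,y^*,\sigma)$, where it equals $\ell$. At this point
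$$\partial_y^2(g\circ\Phi)=\partial_y^2\Phi_1-2\sum_{j\ge2}(\partial_y\Phi_j)^2<0.$$
As $\partial_y\Phi_1=0$ there, we have $\partial_y\Phi_2=\partial_y\tau^+(s_2)-\partial_y\tau^+(s_1)$. This is non-zero, because $\partial_y\tau^+(s)$ is a strictly monotone function of $s\cdot e_V$.

Now let $(\dot\vt,\dot y)$ be in the kernel of $d\Lambda$. Since $\nabla g(u^*)=(1,0,\ldots,0)$, it annihilates both $d\Phi$ and $d(\partial_y\Phi_1)$. The second condition says that it is tangent to the graph of $y_b$. On this graph $\Phi$ is the map (\ref{jac}), so the first gives $\dot\vt=0$, and then $\dot y=0$. Thus (T3) holds.

\emph{Step 5: stability.} Keep $g$ fixed. There is a neighbourhood $N$ of $(\vt^*,y^*)$ on which, for all tuples ${\bf s}'$ close enough to $\bf s$, the gauges are interior to the track, $\partial_y\Phi\ne0$, $\partial_y^2(g\circ\Phi)<0$, and $\Lambda$ is injective with non-singular derivative. This follows from continuity and the inverse function theorem with parameters.

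Let ${\bf s}'\to{\bf s}$, and let compact sets $F'\subset\Theta_0$ tend to $F$ in the Hausdorff metric. The maximum of $g$ over the lag vectors of $\Omega(F',{\bf s}')$ has lower limit at least $\ell$, because $F'$ contains points tending to $\vt^*$. Any limit of maximizers lies in $\Omega(F,{\bf s})$, and so must be $(\vt^*,y^*,\sigma)$. Hence, for all $(F',{\bf s}')$ in some neighbourhood of $(F,{\bf s})$, every maximizer lies in $N\times\{\sigma\}$.

Take one such maximizer, with lag vector $u'$. It satisfies (T2) and (T3). Any point with the same lag vector is also a maximizer, so it lies in $N\times\{\sigma\}$ and satisfies $\Lambda=(u',0)$. Injectivity of $\Lambda$ gives (T1). By Lemma~\ref{touch}, no signed measure with support $F'$ is invisible at ${\bf s}'$.

We have thus associated with each $F$ a Hausdorff neighbourhood of $F$ and a non-empty open set of tuples, each of which excludes every support in that neighbourhood. The non-empty compact subsets of $\Theta_0$ form a compact space, so finitely many of these neighbourhoods cover it.
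\end{proof}

\subsection{Removal of the duration}
A storm that is born over two gauges reaches both at the same instant. This produces a kink in the trivariate coefficients, from which $H$ can be read.

\begin{lemma}\label{kink}
Let two models, both with $\E\{\|V\|\,{\rm diam}(C_\kappa)\}<\infty$, have the same inclusion coefficients of order three on $\calS\times\Real$. Let $t^*>0$, and suppose that for each $t\in(0,t^*)$ there are gauges $s\ne s'$ and $s''$ with $\alpha\{(s,0),(s',0),(s'',t)\}>0$. Then $H=\tilde H$ on $[0,t^*]$ and $\E D=\E\tilde D$.
\end{lemma}

\begin{proof}
For a fixed type, the area of $(s-Vv-C_\kappa)\cap(s'-C_\kappa)\cap(s''-Vt-C_\kappa)$ is Lipschitz in $v$, with constant $\|V\|\,{\rm diam}(C_\kappa)$. Its derivative is the flux across that part of the boundary of the first set which lies in the other two. The boundaries of distinct translates of a strictly convex planar set meet in at most two points, so this flux is continuous at $v=0$ unless $Vt=s''-s$. As $V\ne0$, the exception has probability zero for all but countably many $t$. For the other $t$, dominated convergence shows that $a(v)=A_\mu\{(s,v),(s',0),(s'',t)\}$ is differentiable at zero.

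By (\ref{factor}), the corresponding inclusion coefficient is $H\{t+(-v)_+\}a(v)$ for $v<t$. The right derivative of its logarithm at $v=0$, minus the left derivative, is $H'(t)/H(t)$. Thus $H'/H=\tilde H'/\tilde H$ almost everywhere on $(0,t^*)$. Both $\log H$ and $\log\tilde H$ are locally Lipschitz and vanish at zero, so they are equal on $[0,t^*]$. Finally, $H'(0+)=-1/\E D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{margins}, the models have the same inclusion coefficients of order $k+1\ge3$. Let $O$ have centre $o$ and radius $5r$, and let $O'$ be the concentric disc of radius $r$. For small $\delta$, the network contains a tuple from each of the open sets of Lemma~\ref{linear}. Let $t^*\in(0,\infty)$ be the supremum of the time lags at which a pair of gauges in $O'$, possibly equal, has a positive inclusion coefficient.

We check the hypothesis of Lemma~\ref{kink}. By convexity and compactness, there is an $r_0\in(0,r)$ such that, for every type in $\Theta_0$, each point of $C_\kappa$ is within $r$ of the centre of a disc of radius $r_0$ contained in $C_\kappa$. We also require $\delta<r_0/4$. Let $0<t<t^*$. Since $C_\kappa-C_\kappa$ is convex and contains the origin, there are a type in the support of $\mu$ and points $c_0,c_1\in C_\kappa$ with $\|c_1-c_0+Vt\|\le2r$. Replace $c_0$ and $c_1$ by the centres of nearby discs as above, so that $o'=o+c_1-c_0+Vt$ lies in $O$.

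There are distinct gauges $s,s'$ at distance less than $r_0$ from $o$, and a gauge $s''$ at distance less than $r_0$ from $o'$. The points $s$, $s'$ and $s''-Vt$ are all interior to $o-c_0+C_\kappa$, and this persists for nearby types. Hence $\alpha\{(s,0),(s',0),(s'',t)\}>0$. Lemma~\ref{kink} gives $H=\tilde H$ on $[0,t^*]$ and $\E D=\E\tilde D$.

Now consider $k+1$ points with gauges in $O'$. If their times span at most $t^*$, then (\ref{factor}) gives $A_\mu=A_{\tilde\mu}$. If they span more, then the inclusion coefficient is zero, and as $H$ and $\tilde H$ are positive we have $A_\mu=A_{\tilde\mu}=0$. Thus $\mu-\tilde\mu$ is invisible at every tuple of gauges in $O'$, and by Lemma~\ref{linear} it is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{consistent}]
The process $Z$ is a shift-equivariant function of a stationary independently marked Poisson process, so it is ergodic under unit time shifts. Almost surely, therefore, every $\hat p_i$ converges to its true value, and the criterion at the true model tends to zero. The parameter space is compact, and each $p_i$ is continuous on it by (\ref{factor}) and (\ref{incl}). Any limit point of the estimators thus has the true values of all the $p_i$. By continuity in the times and levels, it has the true censored margins of order $m+3$, and Theorem~\ref{upper} identifies its first component.
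\end{proof}

\section{Proof of Theorem~\ref{few} and Corollary~\ref{rain}}\label{appC}
\begin{proof}[Proof of Theorem~\ref{few}(a)]
By Lemma~\ref{margins} and (\ref{factor}), $A_\mu=A_{\tilde\mu}$ at order four. Give the infinite cylinders the measure $\|V\|\,d\tau\,dy\,\mu(d\vt)$, and let $I_1$ and $I_2$ be the intervals during which a cylinder covers the two gauges. With two times at each gauge, $A_\mu$ is the measure of $\{I_1\supset[t_1,t_1'],\ I_2\supset[t_2,t_2']\}$. These sets have finite measure and are closed under intersection. Countably many of them cover the space of pairs of non-degenerate intervals and generate its Borel sets. The two models therefore induce the same measure on this space.

Put
$$\Delta=\frac{b\cdot V}{\|V\|^2},\qquad\gamma=\frac{|b\cdot e_V|}{\|V\|},\qquad a=\frac{R^2}{\|V\|^2}-\frac{\gamma^2}4.$$
Then $\Delta^2+\gamma^2=\|b\|^2/\|V\|^2$, the triple $(\Delta,\gamma,a)$ determines $(R,V)$ up to the reflection, and $a>0$ if and only if $2R>|b\cdot e_V|$. It suffices to show that the image of $\nu=\|V\|^2(\mu-\tilde\mu)$ under $(\Delta,\gamma,a)$ vanishes on $\{a>q_0\}$ for each $q_0>0$. On this set $\|V\|^2\le R^2/q_0$, so $|\nu|$ is finite there and $R$ has an exponential moment under it.

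Measure the offset $y$ from the midpoint of the gauges, in units of $\|V\|$ and with a suitable sign. The midpoints of $I_1$ and $I_2$ differ by $\Delta$, and their squared half-lengths are $R^2/\|V\|^2-(y\pm\gamma/2)^2$. These have difference $v=2\gamma y$ and mean $q=a-y^2$, and both are positive if and only if $q>|v|/2$. Restricting the midpoint of $I_1$ to a unit interval, we see that
\begin{equation}\label{two}
\iint f(\Delta,\,2\gamma y,\,a-y^2)\,dy\,\|V\|^2\mu(d\vt)
\end{equation}
is the same for both models, for every Borel function $f(\Delta,v,q)\ge0$ that vanishes unless $q>|v|/2$.

Let $\chi\ge0$ be continuous with compact support. First take $f=\chi(\Delta)I(v=0,\,q>q_0)(q-q_0)^{-1/2}$. The inner integral in (\ref{two}) is $\pi\chi(\Delta)I(\gamma=0,\,a>q_0)$. As $\chi$ and $q_0$ are arbitrary, this settles the types with $\gamma=0$.

For $\gamma>0$ we use a moment argument like that of \citet{Strichartz82} for the Radon transform. Put $\beta=1/(4\gamma^2)$. For $0<P<4q_0^2$, and for bounded continuous $\phi$ vanishing on $(-\infty,q_0]$, define
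$$K_j(\phi,P)=\int_{\gamma>0}\chi(\Delta)\,\phi(a-\beta P)\,\beta^{j+1/2}\,d\nu,\qquad j=0,1,\ldots.$$
Wherever the integrand is non-zero, $a>q_0$, $\Delta$ is bounded, and
$$\beta P<a\le R^2(\Delta^2+\gamma^2)/\|b\|^2.$$
If $\beta\ge1$ then $\gamma\le1/2$. Hence in all cases
\begin{equation}\label{bound}
\beta^{1/2}\le c'(1+R),
\end{equation}
with $c'$ locally uniform in $P$. The $K_j$ are therefore finite and continuous in $P$.

Change variable from $y$ to $v$ in (\ref{two}), so that $dy=\beta^{1/2}dv$ and $y^2=\beta v^2$. This gives $K_0(\phi,v^2)=0$ for almost every $v\in(0,2q_0)$, and hence $K_0=0$. Suppose that $K_j=0$ for all $\phi$. If $\phi$ has compact support, its primitive is also an admissible function. Insert the primitive in $K_j$ and differentiate in $P$, as (\ref{bound}) permits, to get $K_{j+1}(\phi,P)=0$. Dominated convergence extends this to all $\phi$. By induction, every $K_j$ vanishes.

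For fixed $\chi$, $\phi$ and $P$, consider the image of $\chi(\Delta)\phi(a-\beta P)\beta^{1/2}d\nu$ under $\beta^{1/2}$. This finite signed measure on $(0,\infty)$ has an exponential moment, by (\ref{bound}), and all its even moments vanish. Its cosine transform is analytic in a strip and has zero Taylor series, so the measure is zero. As $\chi$ and $\phi$ are arbitrary, the image of $\nu$ under $(\Delta,\gamma,a)$ vanishes on $\{\gamma>0,\ a-\beta P>q_0\}$. Letting $P\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{few}(b)]
For the ellipse $\{s:s^TMs\le1\}$ put
$$r=(V^TMV)^{-1/2},\qquad p=r^2MV,\qquad q=r^2(\det M)^{1/2}\|V\|e_V,$$
so that
$$r^2(s-Vt)^TM(s-Vt)=(t-p\cdot s)^2+(q\cdot s)^2.$$
Then $(p,q,r)$, with $\det(p,q)>0$ and $r>0$, are analytic coordinates on $\Theta$. The inverse map is given by $M=(pp^T+qq^T)/r^2$, $p\cdot V=1$ and $q\cdot V=0$.

Call the gauges $s_1,s_2,s_3$, and put $a_j=q\cdot s_j$ and $\eta=\|q\|y$. The storm covers $s_j$ during an interval with midpoint $p\cdot(s_j-ye_V)$ and squared half-length
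$$c_j^2=r^2-(a_j-\eta)^2.$$
Take ${\bf s}=(s_1,s_1,s_2,s_2,s_3,s_3)$ and $\sigma=(-,+,-,+,-,+)$. Since the gauges are not collinear, $(p,c_1^2,c_2^2,c_3^2)$ are analytic coordinates for the lag vector wherever all the $c_j$ are positive. Let $g=c_1^2$.

The measure $\mu-\tilde\mu$ is invisible at $\bf s$, however the gauges are labelled. Suppose that its support $F$ is non-empty. Among the points of $F$ that maximize $r$, choose $\vt^*$ to maximize the range $\max_ja_j-\min_ja_j$. The range is positive, so we may label the gauges so that $a_2-a_1$ and $a_3-a_1$ are non-zero and of the same sign at $\vt^*$. Choose $y^*$ so that $\eta=a_1$. The centre of the ellipse then passes over $s_1$, and by the assumption on distances all three gauges are interior to the track. Condition (T2) holds because $c_1^2\le r^2$ and $\partial_y^2c_1^2=-2\|q\|^2$.

Consider a point of $\Omega(F,{\bf s})$ with the same lags. At each gauge the second time is strictly later than the first, so the signs are again $\sigma$, and $p$ and the $c_j$ are unchanged. Maximality of $r^*$ forces $r=r^*$ and $\eta=a_1$, so $|a_2-a_1|$ and $|a_3-a_1|$ are also unchanged. If these two differences had opposite signs, the range would exceed that of $\vt^*$. Hence $q=\pm q^*$, and $\det(p,q)>0$ gives $q=q^*$. This proves (T1).

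Finally, $\partial_yc_2^2=2\|q\|(a_2-a_1)\ne0$. A vector in the kernel of $d\Lambda$ has $\dot p=0$, and stationarity of $\partial_yc_1^2$ and $c_1^2$ gives $\dot\eta=\dot a_1$ and $\dot r=0$. Stationarity of $c_2^2$ and $c_3^2$ then gives $\dot a_2=\dot a_3=\dot a_1$, so that $\dot q=0$ and $\dot y=0$. Thus (T3) holds, and Lemma~\ref{touch} yields a contradiction. Hence $\mu=\tilde\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rain}]
Consider two models in the class with the same censored margins of order four. As $R$ is unbounded and independent of $V$, all inclusion coefficients are positive. Lemmas~\ref{margins} and~\ref{kink} give $H=\tilde H$ everywhere, so the laws of $D$ agree and Theorem~\ref{few}(a) applies to each side of the triangle.

Let $2R_0$ be the length of the longest side. The restriction of $\mu-\tilde\mu$ to $\{R>R_0\}$ changes sign when $V$ is reflected in the direction of any side. Composing two such reflections shows that it is invariant under a rotation of $V$ through an irrational multiple of $\pi$, and hence under all rotations. It is then also invariant under reflections, and so is zero. Since $\mu$ and $\tilde\mu$ are product measures that charge $\{R>R_0\}$, the laws of $V$ agree.

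For a side $b$ and any $r>0$, the event $\{|b\cdot e_V|<2r\}$ is invariant under the reflection and has positive probability. By Theorem~\ref{few}(a), the law of $R$ divided by $\E R^2$ is therefore the same for both models on $(r,\infty)$. Letting $r\to0$ and normalizing shows that the laws of $R$ agree.
\end{proof}

\end{document}
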